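\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sa}{sa}

\begin{document}

\title{Exact Thresholds and Optimal Rates for Event-Triggered Consensus of Linear Agents under Bounded Deception Attacks and Markovian Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when identical linear agents can reach consensus if their undirected communication graph follows an ergodic Markov chain and their sampled outputs suffer bounded deception attacks at independent random instants. The agents are not asymptotically stable, the sampling period is nonresonant, the links between agents are trusted, and a protocol must apply no control to a synchronized and undisturbed network. For noise-free, stabilizable and detectable agents, an ultimate mean-square error bound independent of the initial states is attainable if and only if twice the spectral abscissa of the agents is below an explicit cut rate of the chain. The worst-case error can be driven to zero if and only if, in addition, all attack probabilities are below one half. In that case we find the optimal convergence rate and, under bounded noise, the optimal power of the noise level in the residual error. An observer-based event-triggered protocol comes arbitrarily close to both, with any prescribed minimum time between transmissions on each link.
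\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, deception attacks, Markovian switching topologies, event-triggered control, fundamental limits
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{ecurity} is a basic concern for multi-agent systems (MASs), because every agent acts on data that an adversary may have altered and relies on links that may be down. A designer needs to know how much of each the network can bear, and how much accuracy must be given up.

A deception attack adds false data to a measurement. For randomly occurring attacks of bounded size, the usual guarantee is a bounded consensus error \cite{ding,he}. More is known about estimating a single plant. Fawzi \textit{et al.} \cite{fawzi} recover the state exactly when a small enough set of sensors is corrupted. Chen \textit{et al.} \cite{ckmy} filter a uniformly stable Gaussian system whose samples are corrupted with any probability below one half.

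Link failures are often described by a Markov chain. For integrator agents on undirected graphs, a connected union graph suffices \cite{matei}, and general linear agents were considered in \cite{you}. For deterministic jointly connected networks, Chen \textit{et al.} \cite{clh} recently gave a sufficient bound on the instability of the agents in leader-following consensus. The closest sharp result concerns remote estimation of one discrete-time process, without attacks, over an erasure network. Dana \textit{et al.} \cite{dana} and Gupta \textit{et al.} \cite{gupta} obtained a cut condition by relaying the newest estimate. Mitra \textit{et al.} \cite{mitra} use the same principle in distributed observers.

Event-triggered communication reduces network traffic \cite{nowzari}. Wang, Zeng, Guo and Duan \cite{source} combined it with deception attacks and Markovian switching. Their Theorem~1 asserts that certain matrix inequalities make the consensus error converge to a ball whose radius is proportional to the attack amplitude. It does not say whether this residual error is unavoidable. Moreover, its inequalities do not involve the switching speed, and Section~IV shows that the assertion can fail for unstable agents.

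This paper replaces that theorem by necessary and sufficient conditions. Let $a\ge0$ be the spectral abscissa of the agents, $\mu$ the stability margin of their uncontrollable and unobservable modes, $\gamma$ the cut rate in (\ref{gamma}), $\bar\alpha$ the largest attack probability, and $h$ the sampling period. Under Assumptions~\ref{a1}--\ref{a3}, and within the admissible protocols of Section~II, the contributions are the following. They are stated here in mean square and proved for every moment of order $r\ge1$.
\begin{itemize}
\item[(1)] For the noise-free agents of \cite{source}, bounded consensus is achievable if and only if $\mu>0$ and $2a<\gamma$. Exact consensus is achievable if and only if also $\bar\alpha<1/2$. The agents can then converge to the free motion of their initial average, which the attacker cannot bias.
\item[(2)] In the latter case, the supremum of the achievable decay rates of the root-mean-square error is
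\[
\min\Big\{\frac{\gamma}{2}-a,\ \mu,\ \beta\Big\},\quad
\beta=\frac{1}{4h}\ln\frac{1}{4\bar\alpha(1-\bar\alpha)}.
\]
With noise of known size $\nu$, the supremum of the exponents $\rho$ for which a residual error $O(\nu^\rho)$ is achievable is $\min\{1,\beta/a\}$.
\item[(3)] These limits are approached by an event-triggered protocol with any prescribed dwell time on each link. Without noise and with $\bar\alpha<1/2$, it almost surely sends finitely many messages. Against nonanticipating attacks, a simple recursive observer also gives exact consensus under the conditions in (1).
\end{itemize}
To our knowledge, these characterizations are new. The relay principle comes from \cite{dana,gupta,mitra}, and steering each agent to a copy of a common model comes from \cite{wieland}. Weighing an error exponent against the growth rate of a plant is the idea behind anytime reliability \cite{sahai}.

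Section~II sets up the problem. Section~III gives the protocol, its analysis and the matching lower bounds. Section~IV works out examples, and Section~V closes the paper.

\section{PROBLEM FORMULATION}
This section fixes the notation, the models and the class of protocols.

\subsection{Notation}
The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\sa(M)$ is the largest real part of an eigenvalue of $M$. An order $r\ge1$ is fixed, and $\|X\|_r=(\E\|X\|^r)^{1/r}$. The minimum of the empty set is $\infty$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the model, the design parameters and the chosen exponents. They never depend on time, the initial states, the noise and attack signals, or the bounds $\nu$, $\tau$ and $R$ below.

\subsection{System model}
The agents $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, obey
\begin{equation}\label{sys}
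\dot x_i=Ax_i+Bu_i+d_i,\qquad y_i=Cx_i+v_i,
\end{equation}
with deterministic $x_i(0)\in\mathbb R^n$. The noises are arbitrary measurable processes with $\|d_i(t)\|\le\nu$ and $\|v_i(t)\|\le\nu$, where $\nu\ge0$ is known. The agents of \cite{source} have $\nu=0$.

We assume $a=\sa(A)\ge0$, since stable agents need no control. Let $\mu$ be the minimum of $-\operatorname{Re}\lambda_0$ over the eigenvalues $\lambda_0$ of $A$ that are uncontrollable or unobservable. Thus $\mu>0$ means that the agents are stabilizable and detectable.

\begin{assumption}\label{a1}
The graph at time $t$ is $\mathcal G_{\sigma(t)}$, where $\mathcal G_1,\dots,\mathcal G_s$ are undirected graphs on $\mathcal V$. The process $\sigma$ is a right-continuous irreducible Markov chain with generator $\Upsilon$, started from its invariant distribution $\Pi$. Each agent knows its current neighbors.
\end{assumption}

For $\emptyset\ne S\subsetneq\mathcal V$, let $\mathcal M_S$ be the set of modes in which no edge joins $S$ to $\mathcal V\setminus S$. Let $\Upsilon_S$ be the principal submatrix of $\Upsilon$ indexed by $\mathcal M_S$. The \emph{cut rate} is
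\begin{equation}\label{gamma}
\gamma=\min\{-\sa(\Upsilon_S):\ \mathcal M_S\ne\emptyset\}\in[0,\infty].
\end{equation}
Starting from $p\in\mathcal M_S$, the chain stays in $\mathcal M_S$ for a time $t$ with probability $(e^{\Upsilon_St}\mathbf 1)_p$. Proper principal submatrices of an irreducible generator are Hurwitz, so $\gamma>0$ exactly when the union graph is connected.

\begin{assumption}\label{a2}
Outputs are sampled at the times $kh$, $k\ge0$, and $h(\lambda_1-\lambda_2)\notin2\pi\mathrm i\,\mathbb Q$ for all distinct eigenvalues $\lambda_1,\lambda_2$ of $A$.
\end{assumption}

This nonresonance condition excludes only countably many $h>0$. Put $\Phi=e^{Ah}$. For each integer $m\ge1$, the map $z\mapsto e^{mhz}$ is injective on the spectrum of $A$ and has nonzero derivative. By Hermite interpolation, $A$ is a polynomial in $\Phi^m$. Hence every $\Phi^m$-invariant subspace is $A$-invariant.

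\subsection{Deception attacks}
As in \cite{source}, attacks act between each sensor and its observer. Agent $i$ receives
\begin{equation}
\breve y_i(k)=y_i(kh)+\alpha_i(k)\varepsilon_i(k).
\end{equation}

\begin{assumption}\label{a3}
The signals satisfy $\|\varepsilon_i(k)\|^2\le\tau$ for a known $\tau>0$. For each $i$, the $\alpha_i(k)$, $k\ge0$, are independent Bernoulli variables with mean $\bar\alpha_i$. The family of all $\alpha_i(k)$ is independent of $\sigma$, and $\bar\alpha=\max_i\bar\alpha_i>0$.
\end{assumption}

The vectors $\varepsilon_i(k)$ may depend on everything, including the future. For $\bar\alpha<\phi\le1/2$, define
\begin{gather}
H(\phi)=\phi\ln\frac{\phi}{\bar\alpha}+(1-\phi)\ln\frac{1-\phi}{1-\bar\alpha},\quad
\beta_\phi=\frac{H(\phi)}{rh},\nonumber\\
\beta=\beta_{1/2}=\frac1{2rh}\ln\frac1{4\bar\alpha(1-\bar\alpha)}.
\end{gather}
The Chernoff--Hoeffding bound \cite{hoeffding} states that, for any $L$ fixed samples of one agent,
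\begin{equation}\label{chernoff}
\Prob\{\text{at least $\phi L$ of them are attacked}\}\le e^{-H(\phi)L}.
\end{equation}

\begin{remark}
In \cite{source} the output is read continuously, and the dependence of $\alpha_i$ across time is unspecified. Independence across samples is therefore an added hypothesis. Theorem~\ref{t1}(a), the counterpart of the bound in \cite{source}, does not use it.
\end{remark}

A protocol is \emph{admissible} if it has three properties.
\begin{itemize}
\item \emph{Causality:} the inputs on $[0,t]$ are integrable and depend measurably on $\sigma$ and on the samples received up to time $t$.
\item \emph{Locality:} if $\sigma$ stays in $\mathcal M_S$ during $[0,t]$, the inputs of the agents in $S$ on $[0,t]$ do not depend on the samples of the other agents.
\item \emph{Noninvasiveness:} if all initial states are equal and all $d_i$, $v_i$, $\varepsilon_i$ vanish, then all inputs vanish.
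\end{itemize}
Identically tuned and initialized diffusive controllers are noninvasive. Without such a requirement, each agent could steer itself to the origin and never communicate. An admissible protocol may be nonlinear, know the whole model and send unlimited data.

Let $\delta$ stack the errors $\delta_i=x_i-\frac1N\sum_jx_j$. Let $J_R(t)$ be the supremum of $\|\delta(t)\|_r$ over all initial states with $\max_i\|x_i(0)\|\le R$ and all permitted noises and attacks. A protocol achieves \emph{bounded consensus} if $\sup_R\limsup_{t\to\infty}J_R(t)<\infty$. It achieves \emph{exact consensus} if $J_R(t)\to0$ for all $R$, and it has \emph{rate} $\lambda$ if $J_R(t)=O(e^{-\lambda t})$ for all $R$. Our objective is to decide when each is possible.

\section{MAIN RESULTS}
We construct the observer, the triggering rules and the controller in turn, assuming $\mu>0$. In suitable orthonormal coordinates,
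\begin{equation}\label{kalman}
A=\begin{pmatrix}A_o&0\\A_{21}&A_u\end{pmatrix},\
B=\begin{pmatrix}B_o\\B_u\end{pmatrix},\
C=\begin{pmatrix}C_o&0\end{pmatrix},
\end{equation}
where $(A_o,C_o)$ is observable, $\sa(A_u)\le-\mu$ and $\sa(A_o)=a$. Every uncontrollable eigenvalue of $(A_o,B_o)$ is one of $(A,B)$. The protocol and its gain are designed for the observable subsystem. We therefore describe them as if $(A,C)$ were observable, and return to $A_u$ in the proof of Theorem~\ref{t1}. The pair $(\Phi,C)$ is then observable too.

Agent $i$ computes its forced response $\dot w_i=Aw_i+Bu_i$, $w_i(0)=0$. Its free motion $\theta_i=x_i-w_i$ satisfies $\dot\theta_i=A\theta_i+d_i$ and is seen through
\begin{align}
\zeta_i(k)&=\breve y_i(k)-Cw_i(kh)\nonumber\\
&=C\theta_i(kh)+v_i(kh)+\alpha_i(k)\varepsilon_i(k).\label{zeta}
\end{align}
The common target is $x^*=\frac1N\sum_j\theta_j$, which does not depend on the attacks. For $\nu=0$ it equals $e^{At}\frac1N\sum_jx_j(0)$.

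Fix $\phi\in(0,1/2)$, and put $k_0=n-1$, $t_0=k_0h$ and $c_h=\int_0^h\|e^{At}\|dt$. At step $k\ge k_0$, a \emph{candidate} is a sequence $\xi_0,\dots,\xi_k$ such that
\begin{equation}\label{cand}
\|\xi_{l+1}-\Phi\xi_l\|\le c_h\nu,\quad
\|\zeta_i(l)-C\xi_l\|\le\nu+\sqrt\tau
\end{equation}
for $l<k$ and $l\le k$, respectively, as in set-membership estimation \cite{schweppe}. It \emph{misses} sample $l$ if $\|\zeta_i(l)-C\xi_l\|>\nu$. Its \emph{depth} is the largest $L\in\{0,\dots,k+1\}$ such that it misses at least $\phi L$ of the last $L$ samples.

The observer selects a candidate of least depth. Ties are broken by the least sum of squares of the left-hand sides in (\ref{cand}), and then lexicographically. It sets $\hat\theta_i(k)=\xi_k$ and
\begin{equation}\label{obs}
\hat x_i(t)=w_i(t)+e^{A(t-kh)}\hat\theta_i(k),\quad kh\le t<(k+1)h.
\end{equation}
The selection exists because the true sequence $\theta_i(lh)$ is a candidate, the candidates form a compact set, and depth is lower semicontinuous. It is semialgebraic in the data, hence measurable.

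The first lemma says that any positive fraction of a long window determines the state. Its proof adapts the counting in Szemer\'edi's cube lemma \cite{szemeredi}.

\begin{lemma}\label{l1}
For each $\eta\in(0,1)$ there is an integer $L_\eta$ with the following property. If $L\ge L_\eta$ and $C\Phi^lx=0$ for at least $\eta L$ indices $l\in\{0,\dots,L-1\}$, then $x=0$.
\end{lemma}
\begin{IEEEproof}
Put $\eta_0=\eta$, $\eta_{j+1}=\eta_j^2/4$ and $L_\eta=\lceil2/\eta_n\rceil$. For $j=0,\dots,n$ we construct an index set $\mathcal J_j$ and a subspace $W_j\subseteq\ker C$ with
\[
|\mathcal J_j|\ge\eta_jL,\quad \dim W_j\le n-j,\quad \Phi^lx\in W_j\ \ (l\in\mathcal J_j).
\]
Start with the given indices and $W_0=\ker C$.

Since $|\mathcal J_j|\ge2$, this set contains at least $|\mathcal J_j|^2/4$ pairs, which have fewer than $L$ possible differences. So for some $m\ge1$ the set $\mathcal J_{j+1}=\{l\in\mathcal J_j:l+m\in\mathcal J_j\}$ has at least $\eta_{j+1}L$ elements. Take $W_{j+1}=W_j\cap\Phi^{-m}W_j$. If $W_{j+1}=W_j$, then $W_j$ is invariant under $\Phi^m$, hence under $A$, and observability gives $W_j=\{0\}$. Otherwise the dimension drops.

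Finally, $W_n=\{0\}$, $\mathcal J_n\ne\emptyset$ and $\Phi$ is invertible, so $x=0$.
\end{IEEEproof}

\begin{lemma}\label{l2}
The error $q_i(k)=\hat\theta_i(k)-\theta_i(kh)$, $k\ge k_0$, always satisfies
\begin{equation}\label{qa}
\|q_i(k)\|\le c(\nu+\sqrt\tau).
\end{equation}
If $\bar\alpha<\phi$, $0<\rho\le1$ and $\rho a<\beta_\phi$, then
\begin{align}
\E\big[\|q_i(k)\|^r\,\big|\,\sigma\big]^{1/r}
&\le c\sqrt\tau\,e^{-\beta_\phi kh}\nonumber\\
&\quad+c\,\nu^\rho(\nu+\sqrt\tau)^{1-\rho}.\label{qb}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\tilde\xi_l=\xi_l-\theta_i(lh)$ for the selected candidate. Then $\|\tilde\xi_{l+1}-\Phi\tilde\xi_l\|\le2c_h\nu$. For any fixed $a'>a$, this gives
\begin{equation}\label{drift}
\|\tilde\xi_{l+j}-\Phi^j\tilde\xi_l\|\le c\nu e^{a'hj}.
\end{equation}
Also $\|C\tilde\xi_l\|\le2(\nu+\sqrt\tau)$. Observability, applied to the last $n$ samples, yields (\ref{qa}).

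Let $\ell_i(k)$ be the largest $L\le k+1$ such that at least $\phi L$ of the last $L$ samples are attacked. The true sequence misses only attacked samples. Hence both it and the selected candidate have depth at most $\ell_i(k)$.

Put $L_*=L_{1-2\phi}$ and $\mathcal B_i(k)=\{\ell_i(k)+L_*>k+1\}$. Outside $\mathcal B_i(k)$, let $L$ be the least multiple of $L_*$ exceeding $\ell_i(k)$, so that $L\le\ell_i(k)+L_*\le k+1$. Each of the two sequences misses fewer than $\phi L$ of the last $L$ samples. Thus $\|C\tilde\xi_l\|\le2\nu$ at more than $(1-2\phi)L$ of them.

Split these $L$ samples into consecutive blocks of length $L_*$. Some block, with first index $l_0$, contains at least $(1-2\phi)L_*$ such indices $l$. For each of them, (\ref{drift}) gives $\|C\Phi^{l-l_0}\tilde\xi_{l_0}\|\le c\nu$. By Lemma~\ref{l1}, the matrix stacking these $C\Phi^{l-l_0}$ is injective. Only finitely many such matrices can occur, so $\|\tilde\xi_{l_0}\|\le c\nu$. Using (\ref{drift}) again,
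\begin{equation}\label{path}
\|q_i(k)\|\le c\nu e^{a'h\ell_i(k)}\quad\text{outside }\mathcal B_i(k).
\end{equation}
A weighted geometric mean of (\ref{qa}) and (\ref{path}) shows that, on every sample path,
\begin{align*}
\|q_i(k)\|&\le c\nu^\rho(\nu+\sqrt\tau)^{1-\rho}e^{\rho a'h\ell_i(k)}\\
&\quad+c(\nu+\sqrt\tau)\mathbf 1_{\mathcal B_i(k)}.
\end{align*}
The right-hand side is independent of $\sigma$. By (\ref{chernoff}),
\begin{equation}\label{tails}
\Prob\{\ell_i(k)=L\}\le e^{-H(\phi)L},\quad
\Prob(\mathcal B_i(k))\le ce^{-H(\phi)k}.
\end{equation}
Choose $a'$ with $\rho a'<\beta_\phi$. Then $\E e^{r\rho a'h\ell_i(k)}\le c$. Since $\nu\le\nu^\rho(\nu+\sqrt\tau)^{1-\rho}$, we obtain (\ref{qb}).
\end{IEEEproof}

We turn to communication. Fix any $\iota\ge0$ and any dwell time $\Delta>0$. Agent $i$ issues a \emph{record} $(i,k,\hat\theta_i(k))$ at step $k=k_0$. If its last record was issued at step $k'$, it issues the next at the first step $k>k'$ with
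\begin{equation}\label{trig}
\|\hat\theta_i(k)-\Phi^{k-k'}\hat\theta_i(k')\|>\iota\nu.
\end{equation}
Each agent keeps a table, initially empty, of the newest record it has issued or received for each label. Agent $j$ sends its nonempty table to agent $i$ as soon as all of the following hold at the current time $t$:
\begin{itemize}
\item[(i)] $\{i,j\}$ is an edge of $\mathcal G_{\sigma(t)}$;
\item[(ii)] $j$ has not yet sent this table to $i$;
\item[(iii)] $j$ has sent nothing to $i$ during $(t-\Delta,t]$.
\end{itemize}
At a given instant, records are issued first. Then the first enabled directed link in a fixed order transmits, and this is repeated until none is enabled. By (iii), the repetition terminates. The next lemma shows that $\Delta$ does not affect the tail exponent of the delivery time.

\begin{lemma}\label{l3}
Let $0<g<\gamma$. For each agent $j$ and each $t\ge t_0$, there is a random variable $T_j(t)\ge0$, determined by $\sigma$, with the following properties. From time $t+T_j(t)$ on, every agent holds the record of $j$ that was newest at time $t$, or a later one. Moreover, $\Prob\{T_j(t)>t'\}\le ce^{-gt'}$ for all real $t'$.
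\end{lemma}
\begin{IEEEproof}
Put $S_1=\{j\}$ and $s_1=t$. For $m<N$, let $s_{m+1}$ be the first time at or after $s_m+\Delta$ at which $\sigma\notin\mathcal M_{S_m}$. At that time an edge joins some $j'\in S_m$ to some $i'\notin S_m$. Take the first such pair in a fixed order and put $S_{m+1}=S_m\cup\{i'\}$. Define $T_j(t)=s_N-t$.

Suppose that all agents of $S_m$ hold the record, or a later one, at time $s_m$. After the transmissions at $s_{m+1}$, condition (ii) or (iii) fails for the link from $j'$ to $i'$. So $i'$ has received either the present table of $j'$ or a table that $j'$ sent after time $s_m$. The first claim follows by induction.

For $g<g'<\gamma$, all entries of $e^{\Upsilon_St'}\mathbf 1$ are at most $ce^{-g't'}$ for $t'\ge0$. By the strong Markov property at $s_m+\Delta$, the conditional mean of $e^{g(s_{m+1}-s_m)}$, given $\sigma$ up to time $s_m$, is at most $ce^{g\Delta}$. Hence $\E e^{gT_j(t)}\le(ce^{g\Delta})^{N-1}$, and Markov's inequality finishes the proof.
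\end{IEEEproof}

Let $z_i(t)$ be the arithmetic mean of $e^{A(t-kh)}\hat\theta_j(k)$ over the records $(j,k,\hat\theta_j(k))$ in the table of agent $i$. The controller is $u_i=0$ for $t<t_0$ and
\begin{equation}\label{ctrl}
u_i(t)=K\big(z_i(t)-\hat x_i(t)\big),\qquad t\ge t_0.
\end{equation}

This protocol is causal and local by construction. Suppose that all agents start at $x_0$, without noise or attacks. The true sequence then has depth zero, and it is the only candidate with zero sum of squares. So $z_i=e^{At}x_0$ and $u_i=-Kw_i$, which forces $w_i=0$ and $u_i=0$. The protocol is therefore admissible.

Let $\tilde x$ stack the vectors $\tilde x_i=x_i-x^*$. Since $\delta$ is an orthogonal projection of $\tilde x$, we have $\|\delta\|\le\|\tilde x\|$.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\mu>0$ and $ra<\gamma$. Take $0<\lambda<\min\{\gamma/r-a,\mu\}$, and choose $K$ by pole placement so that $\sa(A-BK)<-\lambda$. The following statements hold for all $\Delta>0$, $\iota\ge0$ and $t\ge0$.

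(a) For all attack probabilities and all $\phi\in(0,1/2)$,
\begin{equation}\label{ma}
\|\tilde x(t)\|_r\le c\|\delta(0)\|e^{-\lambda t}+c(\nu+\sqrt\tau).
\end{equation}

(b) Suppose also that $\bar\alpha<1/2$, $0<\rho\le1$ and $\max\{\lambda,\rho a\}<\beta$. Choose $\phi\in(\bar\alpha,1/2)$ so close to $1/2$ that $\max\{\lambda,\rho a\}<\beta_\phi$. Then
\begin{align}
\|\tilde x(t)\|_r&\le c\big(\|\delta(0)\|+\sqrt\tau\big)e^{-\lambda t}\nonumber\\
&\quad+c\,\nu^\rho(\nu+\sqrt\tau)^{1-\rho}.\label{mb}
\end{align}
In particular, there is no residual error when $\nu=0$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{l2} gives
\begin{equation}\label{key}
\E\big[\|q_j(k)\|^r\,\big|\,\sigma\big]^{1/r}\le c\,(D_1e^{-\lambda kh}+D_2).
\end{equation}
In case (a), $D_1=0$ and $D_2=\nu+\sqrt\tau$. In case (b), $D_1=\sqrt\tau$ and $D_2=\nu^\rho(\nu+\sqrt\tau)^{1-\rho}$. In both cases $D_2\ge\nu$. We use nothing else about $\hat\theta_j$. Put
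\[
V(t)=(\|\delta(0)\|+D_1)e^{-\lambda t}+D_2.
\]
We must show that $\|\tilde x(t)\|_r\le cV(t)$. Choose $a'>a$ and $g<\gamma$ with $\omega=g/r-a'>\lambda$.

\emph{Step 1: the references.} Let $t\ge t_0$ and $\bar k=\lfloor t/h\rfloor$. Suppose that at time $t$ agent $i$ holds the record that $j$ issued at step $k'$. Let $k\in[k',\bar k]$ be the last step at which this was the newest record of $j$. By (\ref{trig}),
\[
\|\Phi^{k-k'}\hat\theta_j(k')-\theta_j(kh)\|\le\|q_j(k)\|+\iota\nu.
\]
Propagating from $kh$ to $t$ gives
\[
\|e^{A(t-k'h)}\hat\theta_j(k')-\theta_j(t)\|\le ce^{a'(t-kh)}(\|q_j(k)\|+\nu).
\]
Moreover, the event
\[
\Omega_{jk}=\{T_j((k+1)h)>t-(k+1)h\}
\]
occurs. For $k=\bar k$ this is trivial. For $k<\bar k$, the record issued at step $k+1$ has not reached $i$, and Lemma~\ref{l3} applies.

If the table of $i$ contains every label, the mean of the corresponding $\theta_j(t)$ is $x^*(t)$. Otherwise the event $\Omega=\{\max_jT_j(t_0)>t-t_0\}$ occurs, and we use the bound $\|\theta_j(t)-x^*(t)\|\le ce^{a't}(\|\delta(0)\|+\nu)$, valid for all $j$. Altogether,
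\begin{align*}
\|z_i(t)-x^*(t)\|&\le c\sum_{j=1}^N\sum_{k=k_0}^{\bar k}e^{a'(t-kh)}(\|q_j(k)\|+\nu)\mathbf 1_{\Omega_{jk}}\\
&\quad+ce^{a't}(\|\delta(0)\|+\nu)\mathbf 1_\Omega.
\end{align*}
These events are determined by $\sigma$, with $\Prob(\Omega_{jk})\le ce^{-g(t-kh)}$ and $\Prob(\Omega)\le ce^{-gt}$. Apply Minkowski's inequality, condition each term on $\sigma$, and use (\ref{key}):
\begin{align}
\|z_i(t)-x^*(t)\|_r&\le c\sum_{k=k_0}^{\bar k}e^{-\omega(t-kh)}(D_1e^{-\lambda kh}+D_2)\nonumber\\
&\quad+ce^{-\omega t}(\|\delta(0)\|+\nu)\le cV(t).\label{zb}
\end{align}
The last step sums two geometric series, using $\omega>\lambda>0$.

\emph{Step 2: tracking.} Put $f_i=(z_i-x^*)-(\hat x_i-x_i)$. By (\ref{obs}), $\|\hat x_i(t)-x_i(t)\|\le c(\|q_i(\bar k)\|+\nu)$. Thus (\ref{key}) and (\ref{zb}) give $\|f_i(t)\|_r\le cV(t)$. For $t\ge t_0$ we have $u_i=K(f_i-\tilde x_i)$ and
\begin{equation}\label{track}
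\dot{\tilde x}_i=(A-BK)\tilde x_i+BKf_i+d_i-\bar d,
\end{equation}
where $\bar d=\frac1N\sum_jd_j$. On $[0,t_0]$ we have $\|\tilde x_i\|\le c(\|\delta(0)\|+\nu)$. Since $\sa(A-BK)<-\lambda$, variation of constants and Minkowski's inequality give
\[
\|\tilde x_i(t)\|_r+\|u_i(t)\|_r\le cV(t).
\]

\emph{Step 3: the unobservable part.} In the coordinates (\ref{kalman}), Steps 1 and 2 bound $u_i$ and the observable component $\tilde x_i^o$. The other component starts from $\delta_i^u(0)$ and obeys
\begin{equation}\label{unobs}
\dot{\tilde x}_i^u=A_u\tilde x_i^u+A_{21}\tilde x_i^o+B_uu_i+(d_i-\bar d)^u.
\end{equation}
Since $\sa(A_u)<-\lambda$, the same argument bounds it by $cV(t)$.
\end{IEEEproof}

\begin{remark}
Running the protocol requires no knowledge of $N$, the graphs or $\Upsilon$. It does require distinct labels, a common clock, and messages of up to $N$ records. The dwell time applies to each directed link separately.
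\end{remark}

\begin{theorem}\label{t2}
The records of an agent are at least $h$ apart, and the transmissions on a directed link are at least $\Delta$ apart, so there is no Zeno behavior. Suppose further that Assumptions~\ref{a1}--\ref{a3} hold, $\nu=0$, $\mu>0$, $\gamma>0$, $\bar\alpha<\phi<1/2$ and $A-BK$ is Hurwitz. Then, for any value of $a$, the total number of transmissions has an exponentially decaying tail, and almost surely $\tilde x(t)\to0$ exponentially.
\end{theorem}
\begin{IEEEproof}
The spacings follow from (\ref{trig}) and (iii). Let $k_*\ge k_0$ be the least integer such that no $\mathcal B_i(k)$ with $k\ge k_*$ occurs. It is independent of $\sigma$ and has an exponential tail by (\ref{tails}). By (\ref{path}), $q_i(k)=0$ for all $i$ and all $k\ge k_*$. The threshold in (\ref{trig}) is zero. Hence the records that are newest at step $k_*$ are exact, and no further record is issued.

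By Lemma~\ref{l3}, $T=k_*h+\max_jT_j(k_*h)$ has an exponential tail. From time $T$ on, all tables are complete and constant. So each directed link transmits at most $T/\Delta+2$ times. Also $f_i(t)=0$ for $t\ge T$, and (\ref{track}) and (\ref{unobs}) give the convergence.
\end{IEEEproof}

We now show that no admissible protocol does better than Theorem~\ref{t1}. The proof uses a partition argument familiar from distributed computing \cite{gilbert} and Le Cam's two-point method \cite{tsybakov}.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, every admissible protocol satisfies the following bounds for all $R>0$ and $t\ge0$, with $c$ independent of the protocol.

(a) If $\lambda_*=\min\{\gamma/r-a,\mu\}$ is finite, of either sign or zero, then $J_R(t)\ge cRe^{-\lambda_*t}$.

(b) If $\bar\alpha\ge1/2$, then $J_R(t)\ge c\min\{R,\sqrt\tau\}$. If $\bar\alpha<1/2$, then
\[
J_R(t)\ge c\min\{R,\sqrt\tau\}(1+t)^{-1/r}e^{-\beta t}.
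\]

(c) If $0<\nu\le\sqrt\tau\le R$, then $J_R(t)\ge c\nu$. If moreover $a>0$ and $\bar\alpha<1/2$, then
\[
\liminf_{t\to\infty}J_R(t)\ge c\sqrt\tau\Big(\frac{\nu}{\sqrt\tau}\Big)^{\beta/a}\Big(1+\ln\frac{\sqrt\tau}{\nu}\Big)^{-1/r}.
\]
\end{theorem}
\begin{IEEEproof}
Noises and attack signals are zero unless specified. Take an eigenvalue of $A$ with real part $a$. Scaling the real part of an eigensolution gives a real solution of $\dot\psi=A\psi$ with
\begin{equation}\label{psi}
ce^{at}\le\|\psi(t)\|\le e^{at},\qquad\|C\psi(t)\|\le e^{at}.
\end{equation}
For a nonreal eigenvalue, the lower bound holds because the real and imaginary parts of an eigenvector are linearly independent. We also use $\|\delta\|\ge\|x_i-x_j\|/\sqrt2$.

\emph{Step 1: a closed cut.} Let $\gamma<\infty$, and let $S$ attain (\ref{gamma}). Start the agents of $S$ at $R\psi(0)$ and the others at $0$. The chain stays in $\mathcal M_S$ during $[0,t]$ with probability at least
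\[
(\min_p\Pi_p)\,\mathbf 1^Te^{\Upsilon_St}\mathbf 1\ge(\min_p\Pi_p)\,e^{-\gamma t},
\]
because the entries of a nonnegative matrix sum to at least its spectral radius.

On this event, apply locality inductively over the samples. The agents of $S$ get the same inputs as if all agents had started at $R\psi(0)$. The others get the same inputs as if all had started at $0$. By noninvasiveness all these inputs vanish, so $\|\delta(t)\|\ge cRe^{at}$. Hence $J_R(t)\ge cRe^{(a-\gamma/r)t}$.

\emph{Step 2: fixed modes.} Let $\mu<\infty$ be attained by the eigenvalue $\lambda_0$. If $\lambda_0$ is uncontrollable, take a complex row vector $\varphi\ne0$ with $\varphi A=\lambda_0\varphi$ and $\varphi B=0$. Then $\varphi(x_1-x_2)(t)=e^{\lambda_0t}\varphi(x_1-x_2)(0)$ for all inputs.

If $\lambda_0$ is unobservable, there is a real solution $\psi_0$ with $C\psi_0\equiv0$ that satisfies (\ref{psi}) with $-\mu$ in place of $a$. Start agent 1 at $R\psi_0(0)$ and the others at $0$. The samples and inputs are those of the zero initial state, so $x_1-x_2=R\psi_0$. In both cases $J_R(t)\ge cRe^{-\mu t}$. This proves (a).

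\emph{Step 3: two runs that are hard to distinguish.} Number the agents so that $\bar\alpha_1=\bar\alpha$. Fix $t$ and put $k=\lfloor t/h\rfloor$. Choose $L\in\{0,\dots,k+1\}$ and $0<\kappa\le R$ such that
\begin{equation}\label{feas}
\kappa e^{at}\le\sqrt\tau,\qquad \kappa e^{alh}\le\nu\quad(0\le l\le k-L).
\end{equation}
Let $\chi_l$ be Bernoulli variables with mean $\min\{1,1/(2\bar\alpha)\}$, independent of each other and of everything else. Put $p_0=\min\{\bar\alpha,1/2\}$.

In run 0, all agents start at $0$, and $\varepsilon_1(l)=\chi_l\kappa C\psi(lh)$ for $k-L<l\le k$. In run 1, agent 1 starts instead at $\kappa\psi(0)$, its attack signal has the opposite sign, and $v_1(lh)=-\kappa C\psi(lh)$ for $l\le k-L$. Both runs are permitted by (\ref{psi}) and (\ref{feas}).

In both runs, the data (\ref{zeta}) up to step $k$ vanish, except that
\[
\zeta_1(l)=b_l\,\kappa C\psi(lh),\qquad k-L<l\le k.
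\]
The bits $b_l$ are independent of each other and of $\sigma$. They have mean $p_0$ in run 0 and $1-p_0$ in run 1. Denote their two laws by $P_0$ and $P_1$.

By causality and induction over the samples, the inputs on $[0,t]$ are the same function of $(\sigma,b)$ in both runs. For given $(\sigma,b)$, the two values of $x_1(t)-x_2(t)$ thus differ by $\kappa\psi(t)$. At least one of the two values of $\|\delta(t)\|$ is therefore at least $c\kappa e^{at}$. Adding the two $r$th moments gives
\begin{equation}\label{lecam}
J_R(t)\ge c\kappa e^{at}O_L^{1/r},\quad O_L=\sum_b\min\{P_0(b),P_1(b)\}.
\end{equation}
If $p_0=1/2$ or $L=0$, then $O_L=1$. If $p_0=\bar\alpha<1/2$, keep only the words with $\lceil L/2\rceil$ ones. There are at least $2^L/(L+1)$ of them, so
\[
O_L\ge\frac{2^L\bar\alpha^{\lceil L/2\rceil}(1-\bar\alpha)^{\lfloor L/2\rfloor}}{L+1}
\ge\frac{\sqrt{\bar\alpha}\,e^{-r\beta hL}}{L+1}.
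\]

For (b), use (\ref{lecam}) with $L=k+1$ and $\kappa=\min\{R,\sqrt\tau\}e^{-at}$. For the first bound in (c), take $L=0$ and $\kappa=\nu e^{-at}$. For the second, take $\kappa=\sqrt\tau e^{-at}$ and $L=\lceil\ln(\sqrt\tau/\nu)/(ah)\rceil$, which is at most $k+1$ for large $t$. All three choices satisfy (\ref{feas}).
\end{IEEEproof}

\begin{corollary}\label{c1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and consider admissible protocols.

(a) For $\nu=0$, bounded consensus is achievable if and only if $\mu>0$ and $ra<\gamma$.

(b) For $\nu=0$, exact consensus is achievable if and only if $\mu>0$, $ra<\gamma$ and $\bar\alpha<1/2$. The supremum of the achievable rates is then $\min\{\gamma/r-a,\mu,\beta\}$.

(c) Under the three conditions in (b), fix $\tau$ and $R\ge\sqrt\tau$, and let the protocol depend on $\nu$. The supremum of the $\rho$ for which $\limsup_{t\to\infty}J_R(t)=O(\nu^\rho)$ is achievable as $\nu\to0$ is $\min\{1,\beta/a\}$, where $\beta/0=\infty$.
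\end{corollary}
\begin{IEEEproof}
Achievability is Theorem~\ref{t1}. If $\mu\le0$ or $ra\ge\gamma$, Theorem~\ref{t3}(a) gives $J_R(t)\ge cR$ for all $t$ and $R$, which rules out both kinds of consensus. Theorem~\ref{t3}(b) rules out exact consensus for $\bar\alpha\ge1/2$. Parts (a) and (b) of that theorem bound the rate, and part (c) bounds $\rho$.
\end{IEEEproof}

\begin{remark}
The lower bounds attack a single agent. They therefore also hold when $\tau$ bounds the squared norm of the stacked attack vector, as in \cite{source}.
\end{remark}

The least-depth observer stores all samples and solves a combinatorial problem. For $\nu=0$, the thresholds can also be reached with $n$ stored samples, one trial vector and one integer counter. The construction adapts the Boyer--Moore majority vote \cite{boyer}.

Let $\check\theta_i(k)$ be the least-squares estimate of $\theta_i(kh)$ from the last $n$ values of $\zeta_i$. Its error is at most $c_0\sqrt\tau$, with $c_0$ computable from $(\Phi,C)$. It is exact when none of these samples is attacked.

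The \emph{voting observer} works in rounds, the first of which starts after step $-1$. A round starting after step $m$ waits until step $m+n$. It then sets $\xi=\check\theta_i(m+n)$ and sets the counter to $1$. At each later step $k$, it replaces $\xi$ by $\Phi\xi$ and adds a vote to the counter: $+1$ if $C\xi=\zeta_i(k)$, and $-1$ otherwise. When the counter reaches $0$, the vector $\xi$ is discarded and the next round starts. The output is $\hat\theta_i(k)=\xi$ if $\xi$ is present and $\|\xi-\check\theta_i(k)\|\le c_0\sqrt\tau$. Otherwise it is $\check\theta_i(k)$.

Call the attack \emph{nonanticipating} if there is a filtration $(\mathcal F_k)_{k\ge-1}$ such that $\sigma$ is $\mathcal F_{-1}$-measurable, $\alpha_i(k)$ and $\varepsilon_i(k)$ are $\mathcal F_k$-measurable, and $\alpha_i(k)$ is independent of $\mathcal F_{k-1}$.

\begin{theorem}\label{t4}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $\nu=0$, $\mu>0$, $ra<\gamma$ and $\bar\alpha<1/2$. Use the voting observer and any $K$ with $A-BK$ Hurwitz. Then there is $\lambda>0$ such that, for all nonanticipating attacks,
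\[
\|\tilde x(t)\|_r\le c(\|\delta(0)\|+\sqrt\tau)e^{-\lambda t}.
\]
\end{theorem}
\begin{IEEEproof}
We always have $\|q_i(k)\|\le2c_0\sqrt\tau$, and $q_i(k)=0$ whenever $\xi$ is correct. Call a round good if its $\xi$ is correct and it never ends, and bad otherwise. Each round starts at a stopping time $m$. Given $\mathcal F_m$, the later $\alpha_i(k)$ are independent Bernoulli variables with mean $\bar\alpha_i$.

The round is good if its first $n$ samples are clean and, among the subsequent samples, the attacked ones never outnumber the clean ones. By the gambler's ruin formula, this has conditional probability at least $p_1=(1-\bar\alpha)^{n-1}(1-2\bar\alpha)>0$.

Fix $\phi\in(\bar\alpha,1/2)$ and $L\ge L_{1/2-\phi}$, and consider a bad round with more than $L$ votes. If $\xi$ is correct, the round ends after some $L'>L$ votes. More than half of these are negative, and negative votes occur only at attacked samples. If $\xi$ is wrong, at least $L/2$ of the first $L$ votes are positive. By Lemma~\ref{l1}, fewer than $(1/2-\phi)L$ of them come from clean samples, so at least $\phi L$ of these $L$ samples are attacked. By (\ref{chernoff}) and a sum over $L'$, such a round has conditional probability at most $ce^{-H(\phi)L}$.

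Thus bad rounds end almost surely. For a small enough constant $\epsilon>0$, the length $\Lambda$ of the round satisfies
\[
\E[e^{\epsilon\Lambda}\mathbf 1_{\rm bad}\mid\mathcal F_m]\le1-p_1+c\epsilon\le1-p_1/2.
\]
A good round occurs almost surely; let it start after step $m_*$. Summing over the number of preceding bad rounds gives $\E[e^{\epsilon m_*}\mid\sigma]\le2/p_1$. Since $q_i(k)=0$ for $k\ge m_*+n$,
\[
\E[\|q_i(k)\|^r\mid\sigma]\le c\tau^{r/2}e^{-\epsilon k}.
\]
This is (\ref{key}) with $D_1=\sqrt\tau$, $D_2=0$ and any sufficiently small $\lambda>0$. The proof of Theorem~\ref{t1} now applies.
\end{IEEEproof}

\section{NUMERICAL EXAMPLES}
The examples below are evaluated from the formulas and involve no simulation.

\emph{Example 1: the switching speed cannot be ignored.} Take $N=2$, $A=B=C=1$, $\nu=0$ and $\bar\alpha_i=0.01$. The only edge is present in mode 1 and absent in mode 2, and both transition rates equal $\varpi$. In the notation of \cite[Theorem~1]{source}, choose
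\begin{gather*}
P=Q=1,\quad G=1000,\quad c=4,\quad\bar d_i=18,\quad\eta_i=204,\\
\kappa=\chi=o_i=1/2,\qquad\varsigma_i=\iota_i=\upsilon_i=1.
\end{gather*}
In that notation, $\rho_i=\rho=204$ and $\Lambda=\operatorname{diag}\{-1,-285\}$. All hypotheses of that theorem hold for every $\varpi>0$. Its controller vanishes while the edge is absent, so
\[
\E\|\delta(t)\|\ge\tfrac12e^{(1-\varpi)t}\|\delta(0)\|.
\]
This diverges for $\varpi<1$ and $\delta(0)\ne0$, contrary to the asserted bound. The proof in \cite{source} treats the error and the current mode as independent. Here $\gamma=\varpi$, and by Corollary~\ref{c1} mean-square consensus is achievable exactly when $\varpi>2$.

\emph{Example 2: a ring.} Let $N\ge3$ agents form a ring in which one edge is active at a time. At rate $\varpi$, it is replaced by another edge chosen uniformly. If a cut contains $j<N$ edges, all row sums of $\Upsilon_S$ equal $-j\varpi/(N-1)$. Hence $\gamma=2\varpi/(N-1)$.

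Take $N=10$, $\varpi=9$, $A=0.5$, $B=C=1$, $\bar\alpha=0.42$ and $r=2$, so that $\gamma/2-a=0.5$. For $h=0.02$, the attacks are the bottleneck: the optimal rate is $\beta\approx0.324$, and the noise exponent is about $0.648$. For $h=0.01$, the network is the bottleneck: the optimal rate is $0.5$, and the residual error is linear in $\nu$.

\emph{Example 3: the spacecraft of \cite{source}.} These ten agents are controllable and observable, their union graph is connected, and $\bar\alpha=0.42$. A steady-state position error below $0.5$\,m is reported in \cite{source}. Under Assumptions~\ref{a2} and \ref{a3}, Theorem~\ref{t2} gives, almost surely, zero steady-state error with finitely many transmissions.

\section{CONCLUSION}
For admissible protocols and stabilizable, detectable, noise-free linear agents with sampled outputs, two thresholds govern secure consensus. The cut rate of the Markov chain decides whether the error can be bounded. The attack probability $1/2$ decides whether it can be removed. We also determined the optimal rate and the optimal noise exponent, and approached both with an event-triggered protocol. The constants were not optimized, and the recursive observer is not claimed to attain the optimal rate. Attacks on the messages between agents remain outside the model.

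\end{document}
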